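# A Fixed Receiver for Binary Coherent States that Beats Homodyne Detection at Every Attenuation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The usual quantum receivers outperform homodyne detection after being tuned to the received amplitude, which is unknown on a compound loss channel. We show that tuning is unnecessary for binary phase-shift keying under pure loss with a known phase. One fixed measurement has larger mutual information than homodyne detection at every nonzero amplitude. If the classical decision rule may depend on the amplitude, it also has a smaller error probability at every nonzero amplitude and a strictly larger error exponent. No two-outcome measurement has any of these properties, and the exponents of all fixed measurements are bounded away from the Helstrom exponent. As an application, the same measurement exceeds the homodyne compound capacity of this alphabet for every power and every compact set of nonzero transmissivities. The gain we prove is very small, and the construction is an existence result.**

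## I. Introduction

A receiver on a link with unknown attenuation has two parts. Its classical decoder needs no calibration, since one code can serve a whole compound channel. Its quantum measurement is usually matched to one particular amplitude. Cacioppo, Nötzel and Rosati [1] proposed to keep the measurement fixed and to judge it by the capacity of the resulting classical compound channel. For two possible attenuation levels, they showed that a Kennedy receiver should not in general be matched to the weaker signal.

Any fixed Kennedy receiver becomes useless once the signal is strong enough, because both symbols then produce a click. Homodyne detection works at all amplitudes without adjustment. This raises a question: *can one fixed measurement be better than homodyne detection at every attenuation?*

We answer it for the alphabet $|\pm t\rangle$, with known phase and without thermal noise. For measurements with two outcomes the answer is no. For general measurements it is yes, even at the level of the error exponent. Our receiver has outcomes that indicate one symbol in some ranges of $t$ and the other symbol in the ranges between them.

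### A. Related Work

For known $t$, the minimum error probability is the Helstrom bound [2]. The Dolinar receiver [3] attains it, and the Kennedy receiver [4] attains its exponent. Takeoka and Sasaki [5] proved that homodyne detection is optimal among Gaussian receivers. They also beat it at every $t$, with settings that depend on $t$. Non-Gaussian unitaries followed by homodyne detection, the architecture used here, are studied in [6].

Unknown amplitudes have been handled with training copies of the signal [7], and by optimizing fixed displacements against a fading distribution [8]. For block decoders, ignorance of the channel can reduce the error exponent [9]. Letting only the decision rule depend on $t$ is an instance of discrimination with post-measurement information [10]. We know of no earlier fixed measurement that was shown to dominate homodyne detection at all amplitudes.

Our analytic tools are classical. The construction uses Müntz approximation, including the contour integral for Müntz–Legendre polynomials [11]. The converses use the Phragmén–Lindelöf argument behind Hardy's uncertainty principle [12].

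## II. Notation

Logarithms are natural and $h$ is the binary entropy. The Hilbert space is $L^2(\mathbb R)$. The coherent state with real amplitude $t$ is $\psi_t(x)=(2/\pi)^{1/4}e^{-(x-t)^2}$, and homodyne detection measures $x$. We write
$$\psi_t=N_t^{1/2}e_t,\qquad e_t(x):=e^{2xt-x^2},\qquad N_t:=\sqrt{2/\pi}\,e^{-2t^2}.$$
With $\|\cdot\|_A$ denoting the norm of $L^2(A)$, we have
$$\|e_t\|_A\le2\sup_{x\in A}e^{2xt},\qquad \|e_t\|\le 2e^{t^2}.\tag{1}$$

An operator is *real* if it preserves real functions. A unitary *acts on* $A$ if it is the direct sum of a unitary on $L^2(A)$ and the identity. Its *mirror image* is its conjugate under $x\mapsto-x$, a map that exchanges $e_t$ and $e_{-t}$.

We fix $\lambda:=2^7$ and $\theta:=2^{-32}$. To a scale $T$ we attach $b:=\theta T$ and $d:=b/(4\lambda)$, so that
$$(\lambda^2b)^2=bT/16,\qquad 2d\lambda T=bT/2.\tag{2}$$
Throughout, $T$ exceeds a sufficiently large absolute constant, and $c,C$ denote positive absolute constants.

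## III. Definitions

**Definition 1 (Fixed Receiver).** A fixed receiver is a POVM $M$ on $L^2(\mathbb R)$, with any outcome space, that does not depend on $t$. If $w_{\pm t}$ are its outcome densities for $\psi_{\pm t}$, its error probability is
$$P_M(t):=\tfrac12\int\min\{w_t,w_{-t}\}.$$
Thus the decision rule may depend on $t$. The mutual information between equiprobable inputs $\psi_{\pm t}$ and the outcome is $I_M(t)$. For a unitary $U$, the receiver $U$ applies $U$ and then measures $x$.

The bound $h(s)\ge\min\{s,1-s\}$ and Fano's inequality give
$$P_M(t)\le\ln2-I_M(t)\le h(P_M(t)).\tag{3}$$

**Definition 2 (Exponent).** We set $\xi(M):=\liminf_{t\to\infty}-t^{-2}\ln P_M(t)$ and $\xi^*:=\sup_M\xi(M)$.

Homodyne detection has $P_{\rm hom}(t)=\frac12\operatorname{erfc}(\sqrt2t)$, so
$$c\,t^{-1}e^{-2t^2}\le P_{\rm hom}(t)\le e^{-2t^2}\qquad(t\ge1).\tag{4}$$
Its exponent is $2$. The Helstrom bound $\frac12\big(1-\sqrt{1-e^{-4t^2}}\big)$ has exponent $4$.

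## IV. Results

We first record the facts about exponential sums on which the construction relies.

**Lemma 3 ([11, Chapters 3 and 4]).** Let $z_0,\dots,z_N$ be distinct positive numbers.

1. A nonzero real combination of the $e^{2z_jt}$ has at most $N$ real zeros.
2. On a compact interval of positive length, the error of the best uniform approximation of $e^{2z_0t}$ by the other $N$ exponentials has $N$ distinct zeros.
3. In $L^2(-\infty,\tau)$, the distance from $e^{2z_0t}$ to the span of the others is
$$\frac{e^{2z_0\tau}}{2\sqrt{z_0}}\prod_{j=1}^N\frac{|z_j-z_0|}{z_j+z_0}.$$

Our main result is the following.

**Theorem 4 (All Amplitudes).** There is a real unitary $U$ such that
$$I_U(t)>I_{\rm hom}(t)\quad\text{and}\quad P_U(t)<P_{\rm hom}(t)\qquad\text{for all }t>0,$$
and $\xi(U)\ge2+2^{-46}$. It can be chosen arbitrarily close to the identity in operator norm.

This is impossible if the measurement itself has to produce the decision, as it does in the Kennedy and Dolinar receivers.

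**Theorem 5 (Two Outcomes).** Let $M$ be a fixed receiver with two outcomes. Either $M$ is the projective measurement of the sign of $x$, or there are $\delta>0$ and $t_n\to\infty$ with $P_M(t_n)\ge e^{\delta t_n-2t_n^2}$.

Even with arbitrary outcomes, part of the advantage of a tuned receiver is lost.

**Theorem 6 (Optimal Exponent).** We have $2<\xi^*<4$.

The idea behind Theorem 4 is as follows. Homodyne errors come from outcomes near $x=0$, where both wave functions have size about $e^{-t^2}$. We cancel the tail of $\psi_t$ there, simultaneously for all $t\in[T,\lambda T]$, by subtracting tiny multiples of its values further to the right. For larger $t$ this correction overshoots. On the next range of amplitudes we therefore cancel the tail of $\psi_{-t}$ instead, and we keep alternating. The weights of one correction come from the next lemma.

**Lemma 7 (Cutoff).** There is a finite real sum $m(t)=1-\sum_jc_je^{2s_jt}$, with $s_j\in[13b,(\lambda^2-2)b]$, such that

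- (a) $|m(t)|\le1$ for $t\le\lambda T$;
- (b) $|m(t)|\le e^{-3bt}$ for $T\le t\le\lambda T$;
- (c) $\sum_j|c_j|e^{s_jT/10}\le e^{-bT}$.

**Lemma 8 (One Stage).** There is a real unitary $V=V(T)$ acting on $[-d,\lambda^2b]$ such that

- (a) $V-1$ has norm at most $2e^{-2bT}$ on both $L^2$ and $L^\infty$;
- (b) $\|(V-1)e_t\|\le e^{-bT/2}$ for $-\lambda T\le t\le T/20$;
- (c) $\|Ve_t-m(t)e_t\|_{[-d,b]}\le e^{-bT}$ for $0\le t\le\lambda T$;
- (d) $\|Vf\|_{(b,\infty)}\le\|f\|_{(b,\infty)}+e^{-2bT}\|f\|_{[-d,b]}$ for all $f\in L^2$.

The endpoint $\lambda^2b$ is what allows iteration: it is the value of $b$ for the next stage on the same side.

Amplitudes below $T$ are handled by a small rotation. To treat both figures of merit together, let
$$F_0(p,q):=\tfrac12\min\{p^2,q^2\},\qquad F_1(p,q):=\tfrac{p^2}2\ln\Big(1+\tfrac{q^2}{p^2}\Big)+\tfrac{q^2}2\ln\Big(1+\tfrac{p^2}{q^2}\Big).$$
For a real unitary $O$ put $\Lambda_i(O,t):=\int F_i(Oe_t,Oe_{-t})\,dx$. Then
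$$P_O(t)=N_t\Lambda_0(O,t),\qquad \ln2-I_O(t)=N_t\Lambda_1(O,t).$$

**Lemma 9 (Rotation).** Let $\kappa:=e^{-14T}$. There is a real unitary $W$ acting on $[-1,3]$, with $\|W-1\|\le\kappa$, such that for $0<t\le T$
$$\Lambda_0(W,t)\le\Lambda_0(1,t)-c\kappa t,\qquad \Lambda_1(W,t)\le\Lambda_1(1,t)-c\kappa\min\{t^4,1\}.$$

Both converses use the following form of Hardy's argument.

**Lemma 10.** Let $\varphi$ be subharmonic on $\mathbb C$. Suppose that $\varphi(z)\le A(1+(\operatorname{Re}z)^2)$ in one of the four coordinate quadrants, for some $A>0$, and that $\varphi\le B$ on its boundary. Then $\varphi\le B$ in that quadrant.

## V. Proofs

*Proof of Lemma 7.* Put $\tau:=\lambda T$ and $\nu:=16\sqrt\theta$. Let $z_j:=\nu\sqrt j$ for $n_0\le j\le n$, where
$$n_0:=\lfloor\theta T^2\rfloor,\qquad n:=\lfloor\nu^2(\tau-T/8)^2/4\rfloor.$$
Then $15b\le z_j\le\nu^2\tau/2=\lambda^2b$, and
$$\frac{2\sqrt n}{\nu}\le\tau-\frac T8,\qquad\sum_j\frac1{z_j}\ge\frac2\nu\big(\sqrt{n+1}-\sqrt{n_0}\big)\ge\tau-\frac T4.\tag{5}$$

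For $t\le\tau$ consider
$$\frac1{2\pi i}\int_{i\mathbb R}\frac{e^{2z(t-\tau)}}{z^2-4b^2}\prod_j\frac{z_j+z}{z_j-z}\,dz.$$
The product has modulus one on the contour, so the integral has modulus at most $1/(4b)$. Close the contour to the right and normalize the term coming from the pole $z=2b$. This gives a real function $e^{4bt}-\sum_jc_j'e^{2z_jt}$ whose modulus for $t\le\tau$ is at most
$$e^{4b\tau}\prod_j\frac{z_j-2b}{z_j+2b}\le\exp\Big(4b\Big(\tau-\sum_j\frac1{z_j}\Big)\Big)\le e^{bT}.$$

Among all real functions of this form, let $r(t)=e^{4bt}-\sum_jc_je^{2z_jt}$ have the least uniform norm on $[T/4,\tau]$. Set $m(t):=e^{-4bt}r(t)$ and $s_j:=z_j-2b$. On that interval $|m(t)|\le e^{bT-4bt}$. This proves (b), and also (a) for $t\ge T/4$.

Let $N$ be the number of the $z_j$. By Lemma 3, $m$ has $N$ zeros in $[T/4,\tau]$, while $m'$ has at most $N-1$ real zeros. Rolle's theorem places all zeros of $m'$ between zeros of $m$. Hence $m$ decreases from $m(-\infty)=1$ to its first zero, which completes (a).

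By (a) and the bound on $r$, we have $\|r\|_{(-\infty,\tau)}\le\sqrt{\tau+1}\,e^{bT}$. The distance formula of Lemma 3, applied to $e^{2z_jt}$, yields
$$|c_j|\le CT\,e^{bT-2z_j\tau}\prod_{i\ne j}\frac{\sqrt i+\sqrt j}{|\sqrt i-\sqrt j|}.$$
The function $g(s):=\ln\frac{\sqrt s+\sqrt j}{|\sqrt s-\sqrt j|}$ is nonnegative, increases for $s<j$ and decreases for $s>j$. The logarithm of the product is therefore at most
$$\int_0^ng(s)\,ds=2\sqrt{nj}+2(n-j)\operatorname{artanh}\sqrt{j/n}\le4\sqrt{nj}\le2z_j(\tau-T/8).$$
Here we used $(1-s^2)\operatorname{artanh}s\le s$ and (5); for $j=n$ the second summand is zero. Thus $|c_j|\le CTe^{bT-z_jT/4}$. Since $z_j\ge15b$, the sum in (c) is at most $CT^3e^{-5bT/4}\le e^{-bT}$. ∎

*Proof of Lemma 8.* Let $K:=[-d,b]$, $J:=[12b,\lambda^2b]$ and $\omega:=e^{-2bT}$. Define $S:L^2(J)\to L^2(K)$ by
$$(Sf)(x):=\sum_jc_j\,e^{(x+s_j)^2-x^2}f(x+s_j).$$
Then $Se_t=(1-m(t))e_t$ on $K$. Lemma 7(c) gives $\sum_j|c_j|\le e^{-2.3bT}$. Both $S$ and $S^*$ are sums of weighted translations, so by (2) they have norm at most $\omega$ on $L^2$ and on $L^\infty$.

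On $L^2(K)\oplus L^2(J)$ set
$$V:=\begin{pmatrix}A&0\\0&B\end{pmatrix}\begin{pmatrix}1&-S\\S^*&1\end{pmatrix},\qquad A:=(1+SS^*)^{-1/2},\quad B:=(1+S^*S)^{-1/2},$$
and extend $V$ by the identity. This is a real unitary. The binomial series bounds $A-1$ and $B-1$ by $\omega^2$ in both operator norms, which gives (a). Since $B$ is a contraction on $L^2$, (d) follows.

On $K$ we have $Ve_t=m(t)Ae_t$. The left side of (c) is therefore at most $2\omega^2|m(t)|e^{2bt}$. Using Lemma 7(a) for $t\le T$ and Lemma 7(b) for $t\ge T$ gives (c).

Finally, $\|(B-1)f\|\le\|S^*Sf\|\le\omega\|Sf\|$, and so
$$\|(V-1)e_t\|\le2\big(|1-m(t)|+\omega\big)\|e_t\|_K.$$
For $0\le t\le T/20$ we have $|1-m(t)|\le e^{-bT}$ and $\|e_t\|_K\le2e^{bT/10}$. For $-\lambda T\le t\le0$ we have $|1-m(t)|\le\omega$ and $\|e_t\|_K\le2e^{bT/2}$. This proves (b). ∎

The next two proofs need some elementary properties of $F_0$ and $F_1$. Both are symmetric, nondecreasing functions of $|p|$ and $|q|$, and $\partial_pF_1=p\ln(1+q^2/p^2)$. From $\ln(1+s^2)\le|s|$ and $\ln(1+s^2)\le L+e^{-L}s^2$ we get
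$$|\partial_pF_i|\le|q|,\qquad F_i(p,q)\le Lq^2+e^{-L}p^2\quad(L\ge1).\tag{6}$$
In the variables $u=(p+q)/2$ and $v=(p-q)/2$,
$$F_0=\tfrac12(u^2+v^2)-|uv|,\qquad F_1=(u^2+v^2)\ln2-2v^2+G(u,v),\tag{7}$$
where the second equation defines $G$. The function $G$ is $C^1$ and homogeneous of degree two. Since $F_1=(u^2+v^2)\,h\big(\frac12+\frac{uv}{u^2+v^2}\big)$, the function $G(1,s)$ is analytic and $O(s^4)$ near $s=0$. Hence, for $u>0$,
$$|G|\le Cv^4/u^2,\qquad|\partial_uG|\le Cv^4/u^3,\qquad|\partial_vG|\le C|v|^3/u^2.\tag{8}$$
For $p=Oe_t$ and $q=Oe_{-t}$, the integrals of $u^2$ and $v^2$ do not depend on $O$.

*Proof of Lemma 9.* For $x\in[-1,0)$ and $y:=x+3$, let
$$(W_\vartheta f)(x):=f(x)\cos\vartheta-f(y)\sin\vartheta,\qquad(W_\vartheta f)(y):=f(x)\sin\vartheta+f(y)\cos\vartheta,$$
and leave all other values unchanged. Put $W:=W_\kappa$ and $\mu:=2(x+y)t\in[2t,6t]$.

Deciding by the sign of the outcome is optimal for homodyne detection. Using the same rule for $W$ gives
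$$\Lambda_0(W,t)-\Lambda_0(1,t)\le-\sin(2\kappa)\int_{-1}^0e^{-x^2-y^2}\sinh\mu\,dx+2\kappa^2\sinh(12t)\le-c\kappa t.$$

For $\Lambda_1$, put $\ell(x):=\ln(1+e^{-8xt})=\ln(2\cosh4xt)-4xt$. The derivative of $\Lambda_1(W_\vartheta,t)$ at $\vartheta=0$ is $\int_{-1}^0e^{-x^2-y^2}D\,dx$, where
$$\begin{aligned}D&=e^{\mu}\big(\ell(y)-\ell(x)\big)+e^{-\mu}\big(\ell(-y)-\ell(-x)\big)\\&=2\cosh\mu\int_{-6t}^{6t}\tanh(\mu+s)\,ds-24t\sinh\mu\\&=-4\sinh\mu\int_0^{6t}\frac{\cosh2s-1}{\cosh2\mu+\cosh2s}\,ds.\end{aligned}$$
Thus $D\le-ct^4$ for $t\le1$. For $t\ge1$, restricting the last integral to $[6t-1,6t]$ shows that $D\le-c$.

It remains to bound the second derivative for $0\le\vartheta\le\kappa$. On $[-1,3]$ the functions $e_{\pm t}$ lie between $e^{-6t-9}$ and $e^{6t}$, so the rotation changes their values by a factor of at most two. For $1\le t\le T$, the second partial derivatives of $F_1$ at these values are $O(t)$. The second derivative in $\vartheta$ is then $O(te^{12t})$.

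For $t\le1$, the difference $\Lambda_1(W_\vartheta,t)-\Lambda_1(1,t)$ is an integral over $[-1,3]$ and is smooth in $(\vartheta,t)$ near $\{0\}\times[0,1]$. By (7) and (8) it vanishes to fourth order at $t=0$ for each $\vartheta$. Its second derivative in $\vartheta$ is therefore $O(t^4)$. As $\kappa Te^{12T}\to0$, Taylor's formula proves the claim in both ranges. ∎

*Proof of Theorem 4.* For $k\ge0$ let $T_k:=\lambda^kT$, with associated $b_k$, $d_k$ and $m_k$. Put $\gamma_k:=e^{-b_kT_k/2}$. Let $V_k$ be $V(T_k)$ for even $k$ and its mirror image for odd $k$. Define
$$Z_k:=V_kV_{k+1}V_{k+2}\cdots,\qquad U:=WZ_0.$$
By Lemma 8(a), these products converge in both operator norms, and $\|U-1\|\to0$ as $T\to\infty$. Unitarity gives $\|(Z_k-1)f\|\le\sum_{j\ge k}\|(V_j-1)f\|$. Hence Lemma 8(b) implies
$$\|(Z_{k+1}-1)e_t\|\le2\gamma_{k+1}\qquad(|t|\le T_k).\tag{9}$$

**Case $t\ge T$.** Let $T_k\le t\le T_{k+1}$. We take $k$ even; for odd $k$ the argument is mirrored. Decide for $\psi_t$ if and only if $x>b_k$.

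The unitaries $W,V_0,\dots,V_{k-1}$ all act on $(-\infty,b_k]$. Indeed, $\lambda^2b_j\le b_k$ for $j\le k-2$, and the mirrored stage $V_{k-1}$ extends only to $d_{k-1}$ on the right. These unitaries therefore do not affect the decision, and
$$2P_U(t)\le N_t(\alpha^2+\beta^2),\qquad\alpha:=\|Z_ke_t\|_{(-\infty,b_k]},\quad\beta:=\|Z_ke_{-t}\|_{(b_k,\infty)}.$$

By the mirror image of Lemma 8(b), $\|(V_{k+1}-1)e_t\|\le\gamma_{k+1}$. Together with (9), Lemma 8(c), Lemma 7(b) and (1), this gives
$$\begin{aligned}\alpha&\le\|e_t\|_{(-\infty,-d_k)}+|m_k(t)|\,\|e_t\|_{[-d_k,b_k]}+\gamma_k^2+\gamma_{k+1}+2\gamma_{k+2}\\&\le2e^{-2d_kt}+2e^{-b_kt}+4\gamma_k.\end{aligned}$$

To bound $\beta$, let $f:=V_{k+1}e_{-t}$. To the right of $d_{k+1}=b_k/4$ we have $f=e_{-t}$. On $[-d_k,d_{k+1}]$, the mirror image of Lemma 8(c) shows that $f$ differs from $m_{k+1}(t)e_{-t}$ by at most $1$ in norm. Since $|m_{k+1}(t)|\le1$,
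$$\|f\|_{[-d_k,b_k]}\le2e^{2d_kt}+1\le3e^{b_kT_k/2}.$$
Lemma 8(d) and (9) now yield $\beta\le2e^{-2b_kt}+3\gamma_k^3+2\gamma_{k+2}$.

As $T_k\ge t/\lambda$, both $2d_kt$ and $b_kT_k/2$ are at least $\theta t^2/(2\lambda^2)=2^{-47}t^2$. Consequently,
$$P_U(t)\le Ce^{-(2+2^{-46})t^2}\qquad(t\ge T).\tag{10}$$
This proves the bound on $\xi(U)$. For large $T$, (4) and (10) also give $h(P_U(t))<P_{\rm hom}(t)$ for all $t\ge T$. Both strict inequalities of the theorem then follow from (3).

**Case $1\le t\le T$.** We use (9), Lemma 8(b) and (c), and the bound $\|e_t\|_{(-\infty,-d)}\le e^{-d^2}$. They show that, with $\delta=e^{-cT^2}$,
$$\|Ue_{-t}-We_{-t}\|\le\delta,\qquad\|Ue_t-m_0(t)We_t\|_{(-\infty,b]}\le\delta.\tag{11}$$

Put $X:=T^{3/4}$, so that $3<X<d$. By (11), both $\|Ue_{-t}\|_{(X,\infty)}$ and $\|Ue_t\|_{(-\infty,-X)}$ are at most $2e^{-X^2}$. The second bound in (6), with $L=3T^2$, shows that the region $|x|>X$ contributes at most $CT^2e^{-2X^2}$ to $\Lambda_i(U,t)$.

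On $[-X,X]$ all functions in (11) have norm at most $3e^{2XT}$. By the first bound in (6), replacing $(Ue_t,Ue_{-t})$ there by $(m_0(t)We_t,We_{-t})$ changes the integral by at most $C\delta e^{2XT}$. Dropping the factor $m_0(t)$ cannot decrease $F_i$, because $|m_0(t)|\le1$. Altogether,
$$\Lambda_i(U,t)\le\Lambda_i(W,t)+e^{-T^{3/2}}\qquad(i=0,1).$$
This loss is smaller than the gain $c\kappa=ce^{-14T}$ of Lemma 9.

**Case $0<t\le1$.** We have $Z_0-1=\sum_k(V_k-1)Z_{k+1}$. Applied to a bounded function, the $k$th term is supported in $|x|\le\lambda^2b_k$. Lemma 8(a) and (2) therefore give
$$|((Z_0-1)f)(x)|\le e^{-bT}e^{-x^2}\|f\|_\infty.$$
Let $u:=W(e_t+e_{-t})/2$ and $v:=W(e_t-e_{-t})/2$. These satisfy
$$ce^{-x^2}\le u\le Ce^{2|x|-x^2},\qquad|v|\le Ct(1+|x|)u.$$
Since $\|e_t-e_{-t}\|_\infty\le Ct$, replacing $W$ by $U$ changes $u$ by at most $Ce^{-bT-x^2}$ and $v$ by at most $Cte^{-bT-x^2}$. The displayed bounds persist, with other constants, on the segment between the old and new values. By (7), (8) and the mean value theorem,
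$$\Lambda_0(U,t)\le\Lambda_0(W,t)+Ce^{-bT}t,\qquad\Lambda_1(U,t)\le\Lambda_1(W,t)+Ce^{-bT}t^4.$$
As $e^{-bT}=e^{-\theta T^2}=o(\kappa)$, Lemma 9 completes the proof. ∎

*Proof of Lemma 10.* By symmetry we may take the first quadrant, with $z=x+iy$. For $\gamma>0$, the subharmonic function $\varphi-\gamma xy$ is at most $A$ where $y\ge Ax/\gamma$. The remaining sector has opening less than $\pi/2$, and there the function grows at most quadratically. By the Phragmén–Lindelöf principle it is bounded above in that sector too. Being bounded above in the whole quadrant, it is at most $B$. Let $\gamma\to0$. ∎

*Proof of Theorem 5.* Let $M=\{M_+,M_-\}$, and suppose that for each $\delta>0$ we have $P_M(t)\le e^{\delta t-2t^2}$ for all large $t$. The continuous function $\langle\psi_t,M_+\psi_t\rangle-\langle\psi_{-t},M_+\psi_{-t}\rangle$ has modulus $1-2P_M(t)\to1$, so its sign is eventually constant. After relabelling, for large $t$,
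$$\langle\psi_{-t},M_+\psi_{-t}\rangle+\langle\psi_t,M_-\psi_t\rangle=2P_M(t).$$

Let $f$ lie in the range of $M_+^{1/2}$. The Cauchy–Schwarz inequality gives $|\langle f,e_{-t}\rangle|=O(e^{\delta t})$ as $t\to\infty$. The contribution of $x>0$ to this scalar product is bounded. Hence the entire function
$$H(z):=\int_{-\infty}^0\overline{f(x)}\,e^{-2xz-x^2}dx$$
is $O(e^{\delta t})$ on the positive real axis. It is bounded for $\operatorname{Re}z\le0$, and $|H(z)|\le2\|f\|e^{(\operatorname{Re}z)^2}$ everywhere.

Lemma 10, applied to $\ln|H(z)|-\delta\operatorname{Re}z$, shows that $H(z)e^{-\delta z}$ is bounded in the right half-plane. It is then bounded there by $\sup_{i\mathbb R}|H|$, which does not depend on $\delta$. Letting $\delta\to0$, we find that $H$ is bounded on $\mathbb C$ and hence constant. Since $H(z)\to0$ as $z\to-\infty$, it vanishes. By uniqueness of the Fourier transform, $f=0$ on $x<0$.

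It follows that $M_+\le1_{x>0}$, and in the same way $M_-\le1_{x<0}$. As $M_++M_-=1$, both are equalities. ∎

*Proof of Theorem 6.* The direct part, $\xi^*>2$, is contained in Theorem 4.

For the converse we use the following compactness theorem [13, Theorem 4.1.9]. If subharmonic functions $\varphi_n$ on $\mathbb C$ are locally uniformly bounded above and $\varphi_n(0)\to0$, then a subsequence converges in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic $\varphi$ with $\varphi(0)\ge0$. The restrictions to $\mathbb R$ then converge in $L^1_{\rm loc}(\mathbb R)$. This last statement follows from the Riesz decomposition, because $\zeta\mapsto\ln|\cdot-\zeta|$ is continuous into $L^1_{\rm loc}(\mathbb R)$.

Let $M$ be a fixed receiver and $\xi<\xi(M)$. With $|n\rangle$ denoting the number states, put $\rho:=\sum_n2^{-n}\langle n|M(\cdot)|n\rangle$. For $\rho$-almost every outcome $y$, the densities of the measures $\langle n|M(\cdot)|n'\rangle$ form a positive semidefinite matrix. Write it as the Gram matrix of vectors $g_n(y)$, and set
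$$f_y(z):=\sum_n\frac{z^n}{\sqrt{n!}}\,g_n(y).$$
Since $\int\|g_n\|^2d\rho=1$, the sum $\sum_n(n+1)^{-2}\|g_n(y)\|^2$ is finite almost everywhere. For such $y$ the function $f_y$ is entire, and
$$\|f_y(z)\|\le C_y(1+|z|)^2e^{|z|^2/2}.\tag{12}$$
The outcome density of $\psi_t$ is $e^{-t^2}\|f_y(t)\|^2$. As $\int_0^\infty e^{\xi t^2}P_M(t)\,dt<\infty$, almost every $y$ satisfies
$$\int_0^\infty e^{(\xi-1)t^2}\min_\pm\|f_y(\pm t)\|^2\,dt<\infty.\tag{13}$$

Choose $y$ satisfying (12), (13) and $f_y(0)\ne0$. Apply the compactness theorem to $R^{-2}\ln\|f_y(Rz)\|$ as $R\to\infty$. The integrand in (13) exceeds $1$ only on a set of finite measure, and after rescaling this measure is $O(1/R)$. The limit $\varphi$ therefore satisfies
$$\varphi(0)=0,\qquad\varphi(z)\le\tfrac12|z|^2,\qquad\min_\pm\varphi(\pm t)\le\tfrac{1-\xi}2t^2\quad\text{for a.e. }t\in\mathbb R.\tag{14}$$

Suppose that $\xi^*\ge4$. Then (14) has a subharmonic solution for every $\xi<4$, and by compactness also for $\xi=4$. For this solution, the function
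$$\chi(z):=\varphi(z)+\varphi(-z)+\operatorname{Re}(z^2)$$
is at most $2(\operatorname{Re}z)^2$, and it is nonpositive almost everywhere on $\mathbb R$. Its average $\int_1^2\chi(sz)\,ds$ is subharmonic, vanishes at $0$ and is nonpositive on both axes. By Lemma 10 it is nonpositive on $\mathbb C$, and hence constant.

Since $\Delta\varphi\ge0$, this forces $\varphi$ to be harmonic. The first two conditions in (14) then give $\varphi(z)=\operatorname{Re}(\sigma z^2)$ with $|\sigma|\le\frac12$. Thus $\varphi(\pm t)\ge-t^2/2$, which contradicts the third condition for $\xi=4$. ∎

## VI. Application: Compound Capacity under Unknown Loss

Let the sender use the alphabet $|\pm a\rangle$ with $a>0$. The channel maps it to $|\pm\sqrt\eta\,a\rangle$, where $\eta$ is constant over the block and lies in a nonempty compact set $\mathcal S\subset(0,1]$. Applying a fixed receiver $M$ to each symbol produces a classical compound channel, whose capacity we denote by $C_M(a,\mathcal S)$. Here neither the sender, the measurement nor the decoder is told $\eta$.

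**Corollary 11.** The receiver $U$ of Theorem 4 satisfies $C_U(a,\mathcal S)>C_{\rm hom}(a,\mathcal S)$ for all such $a$ and $\mathcal S$. No fixed receiver with two outcomes has this property.

*Proof.* Let $\mathcal T:=\{\sqrt\eta\,a:\eta\in\mathcal S\}$ and $t_0:=\min\mathcal T$. The homodyne channel is symmetric, so $C_{\rm hom}(a,\mathcal S)\le I_{\rm hom}(t_0)$. Since $I_{\rm hom}$ is increasing, Theorem 4 gives $I_U(t)>I_{\rm hom}(t_0)$ for all $t\in\mathcal T$.

Take a refining sequence of finite partitions of the output that generates the Borel sets. The corresponding mutual informations are continuous in $t$ and increase to $I_U(t)$. By compactness, one of them has minimum over $\mathcal T$ larger than $I_{\rm hom}(t_0)$. A finite-alphabet compound channel $\{w_\eta\}$ has capacity $\max_p\inf_\eta I(p;w_\eta)$ [14], so the first claim follows.

Now let $M$ have two outcomes. The sign measurement is a coarse-graining of homodyne detection and cannot beat it. For any other $M$, take $\mathcal S=\{1\}$ and $a=t_n$ from Theorem 5. If an input probability is below $1/4$, the mutual information is at most $h(1/4)$. Otherwise the equivocation is at least the Bayes error, which is at least $P_M(t_n)/2$. For large $n$, (3) and (4) therefore give
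$$\ln2-C_M\ge\tfrac12e^{\delta t_n-2t_n^2}>h(P_{\rm hom}(t_n))\ge\ln2-C_{\rm hom}.\qquad∎$$

## VII. Conclusion

For binary phase-shift keying under pure loss with known phase, one fixed measurement improves on homodyne detection at every amplitude and in the error exponent. Such a measurement must pass more than one bit to the decoder, and it cannot approach the Helstrom exponent. We have not optimized the constants, and the receiver is not proposed as a device. The value of $\xi^*$, the least number of outcomes needed for an exponent above $2$, and the case of thermal noise remain open.
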